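# On Spectral Low-Rank Approximation Under Adversarial Order and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass sketches are the standard way to compute principal components of data too large to store. For worst-case data in worst-case order, however, their error scales with the sum of the discarded eigenvalues, while the optimal error is the largest discarded eigenvalue. Guarantees in terms of the latter have been known in near-linear memory only for a single eigenvector under a gap condition.

In this paper, we obtain such a guarantee for every rank and with no gap condition. Our algorithm reads the rows of $X\in\mathbb R^{n\times d}$ once, in any order, and stores $kd\cdot\mathrm{polylog}(d/\varepsilon)$ numbers. It approximates $X^\top X$ in spectral norm to within $O(\log^2 d)\,\lambda_{k+1}+\varepsilon\lambda_1$, where the $\lambda_i$ are the eigenvalues of $X^\top X$. Earlier sketches of this size lose a polynomial factor.

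As consequences, we obtain an $O(\log d)$-approximation for spectral low-rank approximation, up to the additive term, and we recover the top $k$-dimensional eigenspace once $\rho=\lambda_k/\lambda_{k+1}\gtrsim\log^2d$, with squared sine error $O(\log^2 d/\rho^2)$. Already for $k=1$, this improves the known error $O(\log d/\rho)$ and matches the known lower bound $\Omega(1/\rho^2)$ up to a factor $\log^2 d$.

## 1 Introduction

Principal component analysis (PCA) is a basic tool for learning low-dimensional representations. In high dimension, the covariance matrix $\Sigma=X^\top X$ has $d^2$ entries, whereas the desired output has only $kd$. Many works therefore study algorithms that see each example once and use $\tilde O(kd)$ memory. For independent samples, Oja's algorithm (Oja, 1982) achieves this with nearly optimal accuracy (Jain et al., 2016; Allen-Zhu and Li, 2017; Huang et al., 2021; Gu et al., 2026). Much less is understood when both the examples and their order are arbitrary.

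The main approach to arbitrary streams is matrix sketching. Frequent Directions (Liberty, 2013; Ghashami et al., 2016) stores $\ell$ vectors and approximates $\Sigma$ to within $\frac1{\ell-k}\sum_{i>k}\lambda_i$. Linear sketches likewise give Frobenius-norm guarantees (Clarkson and Woodruff, 2009). Karnin and Liberty (2015) obtain spectral bounds for online PCA, but they rely on either the full covariance or a sketch of this kind. These methods *pay for the whole tail of the spectrum*. On a flat tail, the bound with $\tilde O(kd)$ memory exceeds $\lambda_{k+1}$ by a factor $\tilde\Omega(d/k)$. Some polynomial loss is inherent to the approach: every mergeable summary of size $\tilde O(d)$ needs $\lambda_1/\lambda_2=\tilde\Omega(\sqrt d)$ to find the top eigenvector (Price and Xun, 2024).

The closest work to ours exploits the sequential nature of the stream. Price and Xun (2024) showed that a variant of Oja's algorithm finds the top eigenvector with squared sine error $O(\log d/\rho+d^{-9})$ when $\rho=\lambda_1/\lambda_2\gtrsim\log n\log d$. They also showed that error $c/\rho^2$, for a small constant $c$, requires $d^2/\mathrm{poly}(\rho)$ bits. Kacham and Woodruff (2024) relaxed the gap condition to $\rho\gtrsim\log^2d$ and obtained further results in random order. Linear-memory regret bounds are also available (Garber, 2023; arXiv:2612.21107), but they concern a moving predictor and do not produce one subspace that fits all the data. Thus the existing spectral guarantees *cover one eigenvector, need a gap, and leave the optimal accuracy undetermined between about $1/\rho$ and $1/\rho^2$*.

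| Reference | Rank | Gap condition | Guarantee |
|---|---|---|---|
| Ghashami et al. (2016) | any $k$ | none | covariance error $O(d/k)\,\lambda_{k+1}$ |
| Price and Xun (2024) | $1$ | $\rho\gtrsim\log n\log d$ | $\sin^2=O(\log d/\rho)$ |
| Kacham and Woodruff (2024) | $1$ | $\rho\gtrsim\log^2 d$ | $\sin^2=O(\log d/\rho)$ |
| **This paper** | any $k$ | none | covariance error $O(\log^2d)\,\lambda_{k+1}$ |
| **This paper** | any $k$ | $\rho\gtrsim\log^2 d$ | $\sin^2=O(\log^2 d/\rho^2)$ |

*Table 1: One-pass guarantees for arbitrary order in $\tilde O(kd)$ memory. Inverse-polynomial additive terms are omitted.*

In this paper, we ask whether $\tilde O(kd)$ memory suffices to compete with $\lambda_{k+1}$ up to a polylogarithmic factor, and we show that it does. Our contributions are the following.

- We show that the *ordered moments* of a stream, which can be applied to a vector in one pass, certify its spectral norm. A polynomial bound on $O(\log d)$ of them implies a logarithmic bound on the norm.
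- We use this certificate to build a covariance sketch with error $O(\log^2d)\lambda_{k+1}+\varepsilon\lambda_1$. It needs no knowledge of the spectrum.
- We derive gap-free spectral low-rank approximation and $k$-PCA. For $k=1$, the error has the optimal exponent in $\rho$.
- We prove that the memory bound also holds in bits, and we give applications to online embedding and ridge regression.

## 2 The Ordered Moments

The input is a sequence $x_1,\dots,x_n\in\mathbb R^d$ with $d\ge2$, forming the rows of $X$. It is arbitrary, but fixed before the algorithm draws its random bits. The eigenvalues of $\Sigma=X^\top X$ are $\lambda_1\ge\dots\ge\lambda_d$, and $1\le k<d$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the Schatten norm. Throughout,
$$L=8\lceil\log_2d\rceil+40,\qquad K=20Ld^2 .$$

Let $R$ be a matrix with rows $r_1,r_2,\ldots\in\mathbb R^d$. The power method uses the matrices $(R^\top R)^\ell=R^\top(RR^\top)^{\ell-1}R$, at the cost of $\ell$ passes. We replace the Gram matrix $RR^\top$ by its lower-triangular half $C$, defined by $C_{ts}=r_t^\top r_s$ for $s<t$, $C_{tt}=\frac12\|r_t\|^2$, and $C_{ts}=0$ for $s>t$. Thus $C+C^\top=RR^\top$. The **ordered moments** of $R$ are
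$$M_0(R)=I,\qquad M_\ell(R)=R^\top C^{\ell-1}R\quad(\ell\ge1).\tag{1}$$

The vectors $y_\ell=M_\ell(R)g$ can all be computed in one pass. Start from $y_0=g$ and $y_1=\dots=y_L=0$. On receiving a row $r$, keep $y_0$ and set
$$y_\ell^{\rm new}=y_\ell^{\rm old}+\tfrac12\,rr^\top\big(y_{\ell-1}^{\rm old}+y_{\ell-1}^{\rm new}\big),\qquad \ell=1,\dots,L.\tag{2}$$
Indeed, if the increment of $y_\ell$ at time $t$ is written as $\alpha_\ell(t)r_t$, then (2) gives $\alpha_1=Rg$, $\alpha_{\ell+1}=C\alpha_\ell$ and $y_\ell=R^\top\alpha_\ell$.

The matrices $r_tr_t^\top$ need not commute, so the higher ordered moments are not functions of $R^\top R$. They nevertheless control it.

**Lemma 1 (Ordered Moments Certify the Spectral Norm).** *If $\|M_\ell(R)\|\le8K\sqrt d$ for all $1\le\ell\le L$, then $\|R\|^2\le4L$.*

A random vector measures the norm of a matrix only up to a factor of about $\sqrt d$. Lemma 1 makes this loss harmless, since its hypothesis is polynomial in $d$ and its conclusion is logarithmic. We will remove a few directions from the data so that the remainder satisfies the hypothesis.

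## 3 Main Theoretical Results

We first treat streams whose scale is known, and then turn to the general, gapped and finite-precision cases. **The proofs are collected in Appendix B.**

### 3.1 The Known-Scale Case

The following procedure has an integer budget $h$. It maintains a subspace $\mathcal S$, initially $\{0\}$, and $Q$ always denotes the orthogonal projector onto the current $\mathcal S^\perp$. It also maintains $32h$ *probes*. Probe $i$ consists of vectors $y_{i,0},\dots,y_{i,L}$. The seeds $y_{i,0}=g_i$ are independent and uniform on $\{\pm1\}^d$, and the other vectors start at zero.

On receiving $x_t$, the procedure takes four steps.

1. If $\|Qx_t\|>1$, enlarge $\mathcal S$ by $x_t$. We call such a row *heavy*.
2. Set $r_t=Qx_t$ and $\hat x_t=x_t-r_t$.
3. Update every probe by (2) with $r=r_t$.
4. While $\|Qy_{i,\ell}\|>K$ for some $(i,\ell)$, take the smallest such $i$ and enlarge $\mathcal S$ by all of $y_{i,0},\dots,y_{i,L}$. We say that probe $i$ is *retired*.

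Each heavy row and each retirement counts as one enlargement. The procedure *aborts* immediately after its $h$-th enlargement, so $\dim\mathcal S\le h(L+1)$. Let $R$ be the matrix of the residuals $r_t$ produced before the procedure aborts or the stream ends.

A retired probe never changes again, because later residuals are orthogonal to it. To accommodate rounding, we allow Step 3 to be inexact, subject to three conditions that exact arithmetic satisfies:

- **(A1)** Seeds and retired probes are never altered.
- **(A2)** The stored values of probe $i$ are determined by $g_i$ and by the rows and enlargements so far.
- **(A3)** Each stored $y_{i,\ell}$ is within distance $1$ of $M_\ell g_i$, where $M_\ell$ is the ordered moment of the residuals processed so far.

**Theorem 2 (The Residual Is Small).** *For every stream, $\|R\|^2\le4L$ with probability at least $1-e^{-h}$, whether or not the procedure aborts.*

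**Theorem 3 (The Subspace Is Small).** *Suppose that $\lambda_{k+1}\le\frac1{64L}$ and $\lambda_1\le\kappa$, where $\kappa\ge2$. Then every run with $\|R\|^2\le4L$ makes fewer than $4000L^3k\ln(1+\kappa)$ enlargements.*

**Remark.** The residuals depend on the probes that test them, so Theorem 2 cannot treat $R$ as fixed. We use the fact that a run is determined by its retired probes, which are a small fraction of all probes.

In Theorem 3, an individual retirement need not capture any principal direction. We instead show that all retired probes lie near one subspace of low dimension, while each has a vector far from the span of its predecessors. Comparing volumes then bounds their number.

### 3.2 The General Case

Given $\varepsilon,\delta\in(0,\frac12]$, set
$$\kappa=20L/\varepsilon,\qquad h=\big\lceil4000L^3k\ln(1+\kappa)+\ln(1/\delta)\big\rceil,\qquad \phi_t=\sum_{s\le t}\|x_s\|^2 .$$
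A *scale* is an integer power $\gamma$ of $4$. It is *active* at time $t$ if $\phi_t/(\kappa d)\le\gamma<\phi_t$. While a scale is active, we feed the rows $x_t/\sqrt\gamma$ to its own copy of the procedure. When it stops being active, we delete that copy.

Each copy defines a matrix $\hat X$. Its rows are the vectors $\hat x_t$, rescaled to the original units, and they are zero before the copy starts. The copy accumulates $\sum_tx_tc_t^\top$ and $\sum_tc_tc_t^\top$, where $c_t$ lists the coordinates of $\hat x_t$ in the Gram–Schmidt basis of $\mathcal S$, padded with zeros. Together with that basis, these sums represent $X^\top\hat X$ and $\hat X^\top\hat X$ in factored form.

At the end, we select the smallest scale $\gamma\ge\phi_n/(\kappa d)$ that has not aborted. A scale $\gamma\ge\phi_n$ has never started, and it qualifies with $\hat X=0$. We output
$$\Delta=(4L+1)\gamma,\qquad Z=X^\top\hat X,\qquad\hat\Sigma=Z+Z^\top-\hat X^\top\hat X .$$
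If $X=0$, all outputs are zero.

**Theorem 4 (Covariance Sketch with a Spectral Tail Bound).** *The algorithm makes one pass and stores $O\big(d\,(k+\log\frac1\delta)\log^6\frac d\varepsilon\big)$ numbers. For every stream, with probability at least $1-\delta$,*
$$\|X-\hat X\|^2\le\Delta\le1280L^2\lambda_{k+1}+\varepsilon\lambda_1\qquad\text{and}\qquad0\preceq\Sigma-\hat\Sigma\preceq\Delta I .$$

**Corollary 5 (Gap-Free Low-Rank Approximation).** *Let $V\in\mathbb R^{d\times k}$ consist of orthonormal eigenvectors for the $k$ largest eigenvalues of $\hat\Sigma$. On the event of Theorem 4,*
$$\|X-XVV^\top\|\le\sqrt{\lambda_{k+1}+\Delta}\le O(\log d)\min_{\operatorname{rank}Y\le k}\|X-Y\|+\sqrt\varepsilon\,\|X\| .$$

**Remark.** Up to logarithmic factors, the memory is the size of the output $V$. The algorithm is also fast in exact arithmetic. It suffices to store the projected probes $Qy_{i,\ell}$, so each row costs $\tilde O(kd)$ operations, and the enlargements cost $\tilde O(k^2d)$ operations per scale.

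### 3.3 The Gapped Case

When $\lambda_k>\lambda_{k+1}$, let $U\in\mathbb R^{d\times k}$ be an orthonormal basis of the top eigenspace of $\Sigma$. We estimate it from the nonsymmetric matrix $Z$. The error of $Z$ is $X^\top(X-\hat X)$, and its left factor is small outside the span of $U$.

**Corollary 6 (Streaming $k$-PCA).** *Let $V$ consist of the top $k$ left singular vectors of $Z$. On the event of Theorem 4, if $\lambda_k>\lambda_{k+1}$ and $\lambda_k\ge4\Delta$, then*
$$\|(I-UU^\top)V\|^2\le\frac{8\lambda_{k+1}(\lambda_{k+1}+\Delta)}{\lambda_k^2}.$$
*In particular, if $\varepsilon\le\lambda_{k+1}/\lambda_1$ and $\rho=\lambda_k/\lambda_{k+1}\ge5200L^2$, then the error is $O(\log^2d/\rho^2)$.*

**Remark.** For $k=1$, $\varepsilon\le1/8$ and $\rho\gtrsim\log^2d$, the bound is $O(\log^2d/\rho^2+\varepsilon/\rho)$. The lower bound of Price and Xun (2024) excludes error $c/\rho^2$ in near-linear memory whenever $\rho\le d^{c'}$, for a small constant $c'$. Taking $\varepsilon=1/(8d)$, we conclude that the optimal error is $\rho^{-2}$ up to a factor $O(\log^2d)$ throughout the range $\log^2d\lesssim\rho\le d^{c'}$. That lower bound counts bits, so the comparison also uses the next result.

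### 3.4 The Finite-Precision Case

**Theorem 7 (Memory in Bits).** *Suppose that $X$ has integer entries of magnitude at most $2^b$, and that an upper bound $n$ on its number of rows is known. For any $w\ge1$, the guarantees of Theorem 4 can be achieved in polynomial time with*
$$O\Big(d\,\big(k+\log\tfrac1\delta\big)\log^6\tfrac d\varepsilon\cdot\big(b+w+\log n+\log^2\tfrac d\varepsilon\big)\Big)$$
*bits of memory, with the factors of the output reported to entrywise accuracy $2^{-w}$.*

**Remark.** For such inputs, the additive term can be absorbed whenever $q=\operatorname{rank}X\ge2k$, by an observation of Clarkson and Woodruff (2009). The product of the nonzero eigenvalues of $\Sigma$ is a positive integer. Hence $\lambda_1^k\lambda_{k+1}^{q-k}\ge1$, which gives $\lambda_{k+1}\ge1/\lambda_1$. The choice $\varepsilon=(nd4^b)^{-2}$ then yields $\Delta=O(\log^2d)\lambda_{k+1}$.

## 4 Insights and Applications

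We record three further consequences of the results in Section 3.

### 4.1 Online Embedding

Suppose that a bound $\tau\ge\lambda_{k+1}$ and a bound on $\lambda_1/\tau$ are given. Then the single scale $\gamma=64L\tau$ suffices, and the coordinates $c_t$ can be released as soon as $x_t$ arrives. By Theorems 2 and 3, they have dimension $\tilde O(k)$ and reconstruct $X$ with squared spectral error $O(\tau\log^2d)$. This is online PCA in the sense of Karnin and Liberty (2015), with memory that does not grow with the stable rank of $X$.

### 4.2 Estimating the Spectral Norm

On the event of Theorem 4, the number $\lambda_{\max}(\hat\Sigma)+\Delta$ lies in $[\lambda_1,\lambda_1+\Delta]$. Taking $k=1$, we estimate $\|X\|$ within a factor $O(\log d)$ in one pass and $\tilde O(d)$ memory, for every matrix $X$.

### 4.3 One-Pass Ridge Regression

Suppose that each row comes with a response, and let $\beta$ be the vector of responses. We can accumulate $X^\top\beta$ exactly. For $\mu>\Delta$, let
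$$\theta=(\Sigma+\mu I)^{-1}X^\top\beta,\qquad\hat\theta=(\hat\Sigma+\mu I)^{-1}X^\top\beta .$$
Then $\hat\theta-\theta=(\hat\Sigma+\mu I)^{-1}(\Sigma-\hat\Sigma)\theta$. Since $\hat\Sigma\succeq-\Delta I$, we obtain $\|\hat\theta-\theta\|\le\frac{\Delta}{\mu-\Delta}\|\theta\|$. The regularization therefore needs to dominate only $\lambda_{k+1}\log^2d+\varepsilon\lambda_1$, however many small eigenvalues there are.

## 5 Conclusion

We showed that one pass and $\tilde O(kd)$ memory suffice to approximate a covariance matrix within a polylogarithmic factor of its $(k+1)$-st eigenvalue, for arbitrary data in arbitrary order. This extends spectral guarantees for streaming PCA to every rank, gives low-rank approximation without a gap, and determines the exponent of the optimal error for the top eigenvector. We do not claim that the factor $\log^2d$ is optimal. One logarithm comes from the number of ordered moments and the other from triangular truncation, and reducing their product for general $k$ is a natural next question.

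## Appendix A. Clarification of the Model and Techniques

- **About the adversary.** As in Price and Xun (2024), the stream does not depend on the random bits of the algorithm. Rows are only inserted, and the sketch is not mergeable.
- **About the memory.** We have not optimized constants or logarithmic factors. For $k=1$, the algorithm of Price and Xun has fewer logarithmic factors in its memory.
- **About the borrowed ideas.**
  - Growing a subspace to keep the residual small is due to Boutsidis et al. (2015) and Karnin and Liberty (2015).
  - Treating heavy rows separately and monitoring the growth of an iterate appear in Price and Xun (2024).
  - The matrices (1) are discrete iterated integrals (Chen, 1957), and their generating function is a characteristic function in the sense of Livšic and Brodskii (Brodskii, 1971).
  - Comparing an ordered product with a sum through unitarity on the imaginary axis is the idea behind the multivariate Golden–Thompson inequality (Sutter et al., 2017). Lemma 1 applies it to a truncated series.
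  - Theorem 2 uses the sample compression argument of Littlestone and Warmuth (1986).
  - Lemma 8 is classical (Gohberg and Krein, 1970), and Lemma 9 uses the log-determinant potential familiar from online row sampling (Cohen et al., 2016).

## Appendix B. Proofs of Lemmas, Theorems and Corollaries

### B.1 Proof of Lemma 1

We use Bernstein's inequality (see Borwein and Erdélyi, 1995): a real polynomial $q$ of degree at most $L$ satisfies $|q'(0)|\le(L/a)\max_{[-a,a]}|q|$ for every $a>0$.

Write $M_\ell=M_\ell(R)$ and fix $s\ge1$. Let $W_a=R^\top(C^\top)^aC^{s-1-a}R$ for $0\le a<s$, and let $W_{-1}=W_s=0$. Since $RR^\top=C+C^\top$, we have $M_a^\top M_{s-a}=W_{a-1}+W_a$ for $0\le a\le s$. The alternating sum telescopes:
$$\sum_{a=0}^s(-1)^aM_a^\top M_{s-a}=0.\tag{3}$$

For real $\theta$, put $P(\theta)=\sum_{\ell=0}^L(\mathrm i\theta)^\ell M_\ell$. By (3), all terms of degree $1,\dots,L$ in $P(\theta)^*P(\theta)$ vanish, so
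$$P(\theta)^*P(\theta)=I+\sum_{\substack{1\le a,b\le L\\a+b>L}}(-1)^a(\mathrm i\theta)^{a+b}M_a^\top M_b .$$
Each value of $a+b$ occurs at most $L$ times. For $|\theta|\le\frac12$, it follows that
$$\|P(\theta)\|^2\le1+(8K\sqrt d)^2L\,2^{-L}=1+25600L^3d^5\,2^{-L}.$$
Let $D=\lceil\log_2d\rceil$, so that $L=8(D+5)$. Then
$$25600L^3d^5\le2^{15}\cdot2^9\cdot2^{3(D+5)}\cdot2^{5D}\le2^L,$$
and hence $\|P(\theta)\|\le2$ on $[-\frac12,\frac12]$.

For a real unit vector $v$, apply Bernstein's inequality to $q(\theta)=\operatorname{Im}\,v^\top P(\theta)v$. It gives $\|Rv\|^2=v^\top M_1v=q'(0)\le4L$. ∎

### B.2 Proof of Theorem 2

**All probes stay bounded.** Let $\bar y_{i,\ell}=M_\ell g_i$ be the exact value for the residuals processed so far. These vectors obey (2) exactly. When a row arrives, the loop in Step 4 has finished for the previous row, so (A3) gives $\|Q\bar y_{i,\ell}\|\le K+1$. This also holds for the first row, because $\sqrt d\le K$.

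Enlargements cannot increase these norms. In Step 3 we have $r_t=Qr_t$ and $\|r_t\|\le1$. Induction on $\ell$ therefore gives
$$\|Q\bar y_{i,\ell}^{\rm new}\|\le(K+1)+\tfrac12\big((K+1)+3(K+1)\big)=3(K+1).$$
Thus $\|Q\bar y_{i,\ell}\|\le3(K+1)$ at all times.

Extend the Gram–Schmidt basis of the final $\mathcal S$ to an orthonormal basis of $\mathbb R^d$. When a basis vector enters $\mathcal S$, the corresponding coordinate of $\bar y_{i,\ell}$ has magnitude at most $3(K+1)$, and it never changes afterwards. The remaining coordinates obey the same bound at the end. Hence, at the end of the run,
$$\|M_\ell(R)g_i\|\le3(K+1)\sqrt d\le4K\sqrt d-1\qquad\text{for all }i,\ell.\tag{4}$$

**Compression.** For a set $J$ of $h$ probe indices, let $R_J$ be the residual matrix obtained by running the procedure with only the probes in $J$. It is a function of $(g_i)_{i\in J}$.

Suppose that $J$ contains every probe retired in the full run. Then $R_J=R$, by (A2) and induction over the steps. Indeed, whenever the full run retires a probe, that probe is also the smallest violating index in $J$. Whenever the full run finds no violation, there is none in $J$. Such a set $J$ always exists, since at most $h$ probes are retired.

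Now fix $J$ and condition on $(g_i)_{i\in J}$. Suppose that $\|M_\ell(R_J)\|>8K\sqrt d$ for some $1\le\ell\le L$. Take the first such $\ell$ and a top right singular vector $v$ of $M_\ell(R_J)$. If $R_J=R$, then (4) forces $|v^\top g_i|<\frac12$ for all $31h$ indices $i\notin J$.

These seeds are independent of $v$, with $\mathbb E(v^\top g_i)^2=1$ and $\mathbb E(v^\top g_i)^4\le3$. The Paley–Zygmund inequality gives $\Pr(|v^\top g_i|\ge\frac12)\ge\frac3{16}$. A union bound over $J$ yields
$$\Pr\Big(\max_{1\le\ell\le L}\|M_\ell(R)\|>8K\sqrt d\Big)\le\binom{32h}h\Big(\frac{13}{16}\Big)^{31h}\le\Big(32e\,\big(\tfrac{13}{16}\big)^{31}\Big)^h\le e^{-h}.$$
Lemma 1 completes the proof. ∎

### B.3 Proof of Theorem 3

We need two lemmas. A *staircase* is a set of matrix positions of the form $\{(t,j):a_t>b_j\}$, for real numbers $a_t$ and $b_j$. Since the index sets are finite, the patterns defined by $\ge$, $<$ or $\le$ are staircases too. The *truncation* of a matrix to a staircase sets all other entries to zero.

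**Lemma 8 (Staircase Truncation).** *Let $N$ be a staircase truncation of $Y$. Then $\|N\|_p\le\frac p2\|Y\|_p$ for $p=2,4,8,\ldots$. If $\operatorname{rank}Y\le d$, then $\|N\|\le\frac L4\|Y\|$.*

*Proof.* The case $p=2$ is clear. Assume the bound for $p$, for all matrices and all staircases. We have
$$(N^\top N)_{ij}=\sum_{t:\,a_t>\max(b_i,b_j)}Y_{ti}Y_{tj}.$$
This equals $(N^\top Y)_{ij}$ if $b_i\ge b_j$, and $(Y^\top N)_{ij}$ otherwise. So $N^\top N$ is the sum of a staircase truncation of $N^\top Y$ and one of $Y^\top N$. By Hölder's inequality,
$$\|N\|_{2p}^2=\|N^\top N\|_p\le p\,\|N^\top Y\|_p\le p\,\|N\|_{2p}\|Y\|_{2p},$$
which is the bound for $2p$.

For the last claim, let $p$ be the least power of two that is at least $\max(2,\log_2d)$. Then $p\le L/4$, and $\|N\|\le\frac p2d^{1/p}\|Y\|\le p\|Y\|$. ∎

**Lemma 9 (Residual of a Low-Rank Stream).** *Let $\sum_ta_ta_t^\top$ have rank at most $k$ and norm at most $\kappa$. Let $Q_1,Q_2,\ldots$ be orthogonal projectors with decreasing ranges, and let $B$ have rows $b_t=Q_ta_t$. Then*
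$$\|B\|_F^2\le(1+\|B\|^2)\,k\ln(1+\kappa).$$

*Proof.* Let $A_t=I+\sum_{s\le t}a_sa_s^\top$. For $s\le t$ we have $Q_sb_t=b_t$, so $a_s^\top b_t=b_s^\top b_t$. Hence $b_t^\top A_tb_t\le(1+\|B\|^2)\|b_t\|^2$. By the Cauchy–Schwarz inequality,
$$\|b_t\|^4=(a_t^\top b_t)^2\le(a_t^\top A_t^{-1}a_t)\,(1+\|B\|^2)\,\|b_t\|^2 .$$
Moreover,
$$a_t^\top A_t^{-1}a_t=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}}.$$
These logarithms sum to at most $k\ln(1+\kappa)$. ∎

We now prove the theorem. Put $\tau=\frac1{64L}$ and $\omega=k\ln(1+\kappa)\ge k$. Consider a run with $\|R\|^2\le4L$ that has $h_1$ heavy rows and $h_2$ retirements.

**Heavy rows.** Each heavy row is at distance more than $1$ from the span of the earlier ones, so their Gram determinant exceeds $1$. They form a submatrix of $X$, so this determinant is at most $\lambda_1\cdots\lambda_{h_1}$. If $h_1>k$, then $1<\kappa^k\tau^{h_1-k}\le\kappa^ke^{-(h_1-k)}$. In all cases,
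$$h_1\le2\omega.\tag{5}$$

**Splitting the residual.** Let $\mathcal U$ be spanned by $k$ top eigenvectors of $\Sigma$. Write $x_t=a_t+w_t$ with $a_t\in\mathcal U$ and $w_t\perp\mathcal U$. Let $Q_t$ be the projector used in Step 2 at time $t$.

Over the times that contribute to $R$, let $W$, $R_a$ and $R_w$ have rows $w_t$, $Q_ta_t$ and $Q_tw_t$, respectively. Then $R=R_a+R_w$ and $\|W\|^2\le\tau$.

Let $\Pi$ be the orthogonal projector onto $\mathcal S+\mathcal U$, for the final $\mathcal S$. By (5), its rank $m$ satisfies
$$m\le k+h_1+(L+1)h_2\le3\omega+2Lh_2.\tag{6}$$

Extend the Gram–Schmidt basis of $\mathcal S$ first to an orthonormal basis of $\mathcal S+\mathcal U$, and then to one of $\mathbb R^d$. In this basis, each $Q_t$ erases an initial segment of the coordinates. Therefore $R_w$ is a staircase truncation of $W$, and $R_w\Pi$ is a staircase truncation of $W\Pi$. Lemma 8 gives
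$$\|R_w\|\le\tfrac L4\sqrt\tau\le\sqrt L,\qquad\|R_w\Pi\|_4^4\le16\,m\tau^2 .$$
It follows that $\|R_a\|\le\|R\|+\|R_w\|\le3\sqrt L$. Lemma 9 then gives $\|R_a\|_F^2\le10L\omega$, so $\|R_a\|_4^4\le90L^2\omega$. Consequently,
$$\|R\Pi\|_4^4\le8\big(\|R_a\|_4^4+\|R_w\Pi\|_4^4\big)\le720L^2\omega+128\,m\tau^2.\tag{7}$$

**The matrix $C$ is a contraction plus a matrix of low rank.** Write $RR^\top=G_0+G_1$, where $G_0=R(I-\Pi)R^\top$ and $G_1=R\Pi R^\top$. Then $C=C_0+C_1$, where $C_j$ is the average of the truncations of $G_j$ to $\{t>s\}$ and to $\{t\ge s\}$.

Since $r_t-w_t\in\mathcal S+\mathcal U$, we have $R(I-\Pi)=W(I-\Pi)$. So $G_0$ has rank at most $d$ and norm at most $\tau$. Lemma 8 gives $\|C_0\|\le L\tau/4\le\frac12$.

Since $G_1$ is symmetric, $\|C_1\|_F^2\le\frac12\|G_1\|_F^2=\frac12\|R\Pi\|_4^4$. Let $F$ be the part of the singular value decomposition of $C_1$ with singular values above $\frac12$, and let $H=C-F$. By (7),
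$$\|H\|\le1,\qquad\operatorname{rank}F\le4\|C_1\|_F^2\le1440L^2\omega+256\,m\tau^2.\tag{8}$$

**All probes are near one subspace.** Define
$$\mathcal V=\sum_{a=0}^{L-1}\operatorname{range}(R^\top H^aF),\qquad v=\dim\mathcal V\le L\operatorname{rank}F .$$
The identity $C^q-H^q=\sum_{a=0}^{q-1}H^aFC^{q-1-a}$ shows that
$$M_\ell(R)g_i-R^\top H^{\ell-1}Rg_i\in\mathcal V\qquad(1\le\ell\le L).$$
The subtracted vector has norm at most $4L\sqrt d$. By (A3) and (4), each final stored vector $y_{i,\ell}$ with $\ell\ge1$ therefore satisfies
$$\operatorname{dist}(y_{i,\ell},\mathcal V)\le5L\sqrt d,\qquad\|y_{i,\ell}\|\le4K\sqrt d.\tag{9}$$

**Comparing volumes.** We claim that $h_2\le2v$. Suppose instead that $h_2>2v$.

For the $j$-th retirement, let $u_j$ be a stored vector whose projected norm exceeded $K$. It is not a seed, since $\sqrt d\le K$. By (A1) it is unchanged at the end of the run, so it satisfies (9).

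At that retirement, $\mathcal S$ already contained $u_1,\dots,u_{j-1}$. Thus $u_j$ is at distance more than $K$ from their span. It follows that $h_2\le d$, and that the singular values of $Y=[u_1,\dots,u_{h_2}]$ have product greater than $K^{h_2}$.

On the other hand, (9) and $h_2\le d$ show that $\|Y\|\le4Kd$, and that $Y$ is within $5Ld$ in norm of a matrix of rank at most $v$. Since $4Kd\ge5Ld$ and $v<h_2/2$, the product of the singular values is at most
$$(4Kd)^v(5Ld)^{h_2-v}\le(20KLd^2)^{h_2/2}=K^{h_2}.$$
This contradiction proves the claim.

**Conclusion.** Combining the claim with (8) and (6), we get
$$h_2\le2880L^3\omega+512L\tau^2m=2880L^3\omega+\frac m{8L}\le2880L^3\omega+\omega+\frac{h_2}4 .$$
Hence $h_2\le3840L^3\omega+2\omega$. With (5), this gives $h_1+h_2<4000L^3\omega$. ∎

### B.4 Proof of Theorem 4

**Memory.** At most $1+\log_4(\kappa d)$ scales are active at a time. Each stores $O(hLd)$ numbers for its probes, its basis and its two sums. Substituting the values of $h$ and $\kappa$ gives the stated bound.

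**The reported error is valid.** Assume that $X\ne0$. The set of scales active at time $n$, and their starting times, depend only on the stream. Each of these copies thus receives a fixed suffix of the rescaled stream.

By Theorem 2, all of them satisfy $\|R\|^2\le4L$, except with probability at most $(1+\log_4(\kappa d))e^{-h}\le\delta$. We work on this event.

Consider the selected scale $\gamma$. The rows that precede its start have total squared norm at most $\gamma$. The remaining rows of $X-\hat X$, if there are any, form $\sqrt\gamma R$. Hence $\|X-\hat X\|^2\le\gamma+4L\gamma=\Delta$. The bound on $\Sigma-\hat\Sigma$ follows from the identity
$$\Sigma-\hat\Sigma=(X-\hat X)^\top(X-\hat X).$$

**The reported error is small.** Let $\gamma^*$ be the smallest scale that is at least $64L\lambda_{k+1}+\lambda_1/\kappa$. Since $\lambda_1\ge\phi_n/d$, we have $\gamma^*\ge\phi_n/(\kappa d)$.

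If $\gamma^*\ge\phi_n$, this scale qualifies for selection by definition. Otherwise it is active at time $n$. Deleting rows does not increase singular values, so its input satisfies the hypotheses of Theorem 3. It therefore makes fewer than $h$ enlargements and does not abort.

In both cases $\gamma\le\gamma^*$, and
$$\Delta\le5L\gamma^*\le20L\big(64L\lambda_{k+1}+\lambda_1/\kappa\big)=1280L^2\lambda_{k+1}+\varepsilon\lambda_1 .$$
∎

### B.5 Proof of Corollary 5

Since $\hat\Sigma\preceq\Sigma$, the $(k+1)$-st largest eigenvalue of $\hat\Sigma$ is at most $\lambda_{k+1}$. For every unit vector $u$ orthogonal to the columns of $V$, we thus have
$$\|Xu\|^2\le u^\top\hat\Sigma u+\Delta\le\lambda_{k+1}+\Delta .$$
The second inequality of the corollary follows from Theorem 4 and $\min_{\operatorname{rank}Y\le k}\|X-Y\|=\sqrt{\lambda_{k+1}}$. ∎

### B.6 Proof of Corollary 6

Let $E=X-\hat X$, so that $Z=\Sigma-X^\top E$ and $\|E\|\le\sqrt\Delta$. Take the columns of $U$ to be eigenvectors. Then $XU=OD$, where $O$ has orthonormal columns and $D=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_k})$. Since $U^\top ZU=D(D-O^\top EU)$, the $k$-th singular value of $Z$ satisfies
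$$\sigma_k(Z)\ge\sqrt{\lambda_k}\big(\sqrt{\lambda_k}-\sqrt\Delta\big)\ge\lambda_k/2 .$$
We also have
$$\|(I-UU^\top)Z\|\le\lambda_{k+1}+\sqrt{\lambda_{k+1}\Delta}.$$

Write $V=ZV'D_Z^{-1}$, where $V'$ and $D_Z$ contain the top $k$ right singular vectors and singular values of $Z$. Then
$$\|(I-UU^\top)V\|\le\frac{2\big(\lambda_{k+1}+\sqrt{\lambda_{k+1}\Delta}\big)}{\lambda_k},$$
and squaring gives the first claim. If $\varepsilon\le\lambda_{k+1}/\lambda_1$, then $\Delta\le1300L^2\lambda_{k+1}$, which gives the second. ∎

### B.7 Proof of Theorem 7

Consider one copy of the procedure, and let $w_0=O(b+w+\log n+\log^2\frac d\varepsilon)$ with a sufficiently large constant. Since $\sqrt\gamma$ is a power of two, the input entries of the copy are fixed-point numbers with $w_0$ bits. The probes will be stored in the same format.

**Exact projections.** We represent $\mathcal S$ by the linearly independent stored vectors that were added to it, in order. Let them be the $m\le d$ columns of $B$. For any vectors $u$ and $u'$,
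$$u^\top Qu'=\det\begin{pmatrix}B^\top B&B^\top u'\\u^\top B&u^\top u'\end{pmatrix}\Big/\det(B^\top B).$$
After clearing powers of two, these determinants are integers with $O((m+1)w_0)$ bits. Gaussian elimination modulo small primes, one prime at a time, followed by Chinese remaindering, computes them in polynomial time and $O((m+1)^2w_0)$ bits.

Thus the tests in Steps 1 and 4, the tests for linear independence, and each coordinate of the right-hand side of (2) can be evaluated exactly within the memory bound.

**Rounding the probes.** In Step 3 we round each new coordinate to a fixed dyadic grid. We choose the grid so that each vector incurs error at most $\xi=n^{-1}(1+\kappa d)^{-L}$. Seeds and retired probes have zero increments, so (A1) holds. The rounding is deterministic, so (A2) holds.

Let $e_\ell$ be the largest distance, over all times, between a stored vector of level $\ell$ and its exact value. Then $e_0=0$, and (2) gives
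$$e_\ell\le n\xi+\|R\|_F^2\,e_{\ell-1}.$$
A copy receives rows only while $\phi_t\le\kappa d\gamma$, so $\|R\|_F^2\le\kappa d$. Hence $e_\ell\le n\xi(1+\kappa d)^L=1$, which is (A3).

Theorems 2 and 3 therefore apply, and the proof of Theorem 4 is unchanged. The bound (4) holds for every prefix of the stream, so the stored probes always have norm at most $4K\sqrt d$. Since $\log(1/\xi)=O(\log n+\log^2\frac d\varepsilon)$, they fit in $w_0$ bits per coordinate.

**The output.** Let $b_j$ be the $j$-th column of $B$, and let $Q^{(j)}$ project onto the orthogonal complement of the earlier columns. The $j$-th Gram–Schmidt vector $s_j$ satisfies
$$s_j^\top u=\frac{b_j^\top Q^{(j)}u}{\sqrt{b_j^\top Q^{(j)}b_j}}\qquad\text{for every }u.$$
So the entries of $s_j$ and of $c_t$ can be evaluated to $w_0$ bits by the method above.

The two accumulated sums never influence the run. Each of their entries is a sum of at most $n$ terms of magnitude at most $d4^b$, so $w_0$ bits give final accuracy $2^{-w}$. Multiplying the count in Theorem 4 by $w_0$ completes the proof. ∎
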